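# SGD WITH NONPARAMETRIC ACTIVATION FUNCTIONS IS STABLE FOR MANY EPOCHS AT ALL BUT A FEW EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Eisenach, Liu and Wang showed that $T$ steps of stochastic gradient descent on $n$ examples are $T/(n-1)$-uniformly stable for networks whose activations are learned Fourier series with $k=\lceil n^{1/7}\rceil$ frequencies. This is vacuous after one epoch. We show that the worst example can attain their bound, but that typical examples do much better. On every data set, the root mean square effect of deleting one example, measured at the worst test point, is $O(\sqrt{Tk\log n}/n)$. This holds in exact arithmetic during the first epoch, and for every $T$ when parameters are stored with $O(\log n)$ bits. The bound vanishes for $T=o(n^{13/7}/\log n)$, needs no added noise, and is optimal for these networks up to logarithms. For general $\beta$-smooth nonconvex losses in exact arithmetic with steps at most $c/t$, we show that the root mean square effect grows with exponent $\beta c/(2\beta c+1)$ in $T$, in place of the worst-case exponent $\beta c/(\beta c+1)$ of Hardt, Recht and Singer. The new exponent is optimal.

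## 1 INTRODUCTION

A network that learns its activation functions is more flexible than one that fixes them, and it may also be more sensitive to individual training examples. Eisenach et al. (2017) studied this for activations expanded in a Fourier basis. Their main result, Theorem 4.8, bounds the uniform stability of stochastic gradient descent (SGD) by $T/(n-1)$. They conclude that the generalization error vanishes when $T=O(\sqrt n)$.

The quantity $T/n$ bounds the probability that a given example is ever drawn, so it says nothing once the data have been seen. The experiments of Eisenach et al., however, run for dozens of epochs or more. We ask what stability remains in such runs.

For the worst example, none remains: we construct Fourier networks on which $T/n$ is the correct order. We therefore keep the worst case over data sets and test points, and bound the sum of the squared effects of all $n$ examples. Each epoch of sampling with replacement misses a constant fraction of the data, and a parameter vector of limited precision can record little about which examples were missed. As a result, the sum grows in each epoch by at most a constant times the number of bits in the model.

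The paper contains three results:

- A root mean square stability bound for Fourier networks that extends the training horizon from $n$ to nearly $n^{13/7}$ steps at logarithmic precision,
- A bound for smooth nonconvex losses in exact arithmetic that extends the horizon, in fixed dimension, from $n^{1+1/\beta c}$ to nearly $n^{2+1/\beta c}$, and
- Lower bounds showing that both are sharp up to logarithms, and that averaging over the deleted example is necessary.

## 2 RELATED WORKS

Hardt et al. (2016) prove uniform stability of order $T^{a/(a+1)}/n$ for smooth nonconvex losses, where $a=\beta c$. Kuzborskij & Lampert (2018) obtain an on-average bound of the same form with a data-dependent curvature. Zhang et al. (2022) study tightness and arrive at the rate $T^a/n^{1+a}$, which under our hypotheses cannot be an upper bound (Theorem 5.3). Each of these expressions is of constant order at $T=n^{1+1/a}$. We reuse the device of Hardt et al. of splitting the run in two, and their coupling for the second part. Our treatment of the first part is different.

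The closest result is due to Soloff et al. (2024a), who show that bagging makes any bounded predictor stable in mean square over the deleted example. Soloff et al. (2024b) extend this beyond real-valued outputs. Since SGD samples with replacement, their result gives a mean square bound of order $(e^{T/n}-1)/n$ at a fixed test point. Theorem 4.4(i) is a version that is uniform in the test point. Such bounds expire after about $\log n$ epochs. Our main bounds replace exponential growth in the number of epochs by linear growth.

Mou et al. (2018) and Li et al. (2020) obtain nonconvex stability by adding Gaussian noise, with bounds that diverge as the noise vanishes. Shin & Park (2026) study the uniform stability of fixed-point SGD. For learned activations, Wang et al. (2026) analyze gradient descent under a separability assumption, and Zhang & Zhou (2024) give covering number bounds. Standard covering arguments (Anthony & Bartlett, 1999) bound the generalization gap of our networks by $O(\sqrt{k\log n/n})$ for any algorithm. They do not bound the effect of an example on the trained network.

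Our method comes from lower bounds for memory-limited inference. Shamir (2014) and Dagan & Shamir (2018) use the fact that a short message cannot be informative about many alternatives at once. Lemma C.2 is a variant of the Hellinger chain rule of Jayram (2009). An entropy inequality with the factor two of Lemma C.1 was proved for permutations by Carlen et al. (2006).

## 3 NONPARAMETRIC ACTIVATION FUNCTIONS

We recall the model of Eisenach et al. (2017). We write $\tau$ for their truncation parameter and $\nu$ for their smoothing width.

### 3.1 FOURIER ACTIVATIONS

**Definition 3.1.** Let $k=\lceil n^{1/7}\rceil$, $0\le\tau<L$, and
$$\Phi(u)=\big(1,\cos(\pi u/L),\sin(\pi u/L),\dots,\cos(k\pi u/L),\sin(k\pi u/L)\big).$$
The activation $\mathrm{NPF}(L,\tau)$ with coefficients $\theta\in\mathbb R^{2k+1}$ is $\sigma(u)=\langle\theta,\Phi(\bar u)\rangle$, where $\bar u$ is $u$ clipped to $[-(L-\tau),L-\tau]$. For $0<\nu<L-\tau$, the activation $\mathrm{NPF}_\nu(L,\tau)$ is
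$$\sigma(u)=\big\langle\theta,\ (1-\chi(|u|))\,\Phi(u)+\chi(|u|)\,\Phi(\operatorname{sgn}(u)(L-\tau))\big\rangle,$$
where $\chi$ is a fixed Lipschitz function that rises from $0$ to $1$ on $[L-\tau-\nu,L-\tau+\nu]$.

Eisenach et al. take $\chi$ linear on this interval, which leaves corners in $\sigma$. We call the activation *smooth* if $\chi$ is $C^2$. Unless smoothness is stated, our results cover all these variants.

The network has inputs in $[-1,1]^m$, $Q$ fully connected hidden layers of width $p$, and a softmax output. Each node has its own coefficients. The parameter set $\mathcal W\subset\mathbb R^d$ is given by max-norm constraints: weight rows have Euclidean norm at most $N$, coefficients have absolute value at most $M$, and biases lie in a fixed interval around zero. Implied constants may depend on these fixed choices, but not on $n$, $T$ or the step sizes. Thus $d=\Theta(k)$, and $\mathcal W$ lies in a ball of radius $R=O(\sqrt k)$.

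The negative log-likelihood on $\mathcal W$ is bounded by some $F=\Theta(k)$. Following Eisenach et al., we rescale it, and write $f(w,z)\in[0,1]$ for the negative log-likelihood divided by $F$.

### 3.2 TRAINING

Given $D=(z_1,\dots,z_n)$ with $n\ge2$, SGD starts from a point $w_0\in\mathcal W$ independent of the data and computes
$$w_t=\Pi\big(w_{t-1}-\alpha_t\nabla f(w_{t-1},z_{i_t})\big),\qquad t=1,\dots,T.$$
Here $\Pi$ is the projection onto $\mathcal W$, and the indices $i_t$ are independent and uniform. At corners any fixed measurable choice of gradient is allowed. The output is $A(D)=w_T$. An *epoch* is a block of $n$ steps.

We call the run *$b$-bit* if, after each epoch and at time $T$, the iterate is rounded by a data-independent rule to a fixed set of at most $2^{bd}$ points of $\mathcal W$. Storing each parameter in $b$ bits has this effect. A run with no rounding is *exact*.

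## 4 ROOT MEAN SQUARE STABILITY AND GENERALIZATION BOUNDS

We use the deletion form of stability of Bousquet & Elisseeff (2002). Let $D^{\setminus i}$ be $D$ without $z_i$. The run on $D^{\setminus i}$ uses the same network, step sizes and rounding times, and draws its indices from $\{1,\dots,n\}\setminus\{i\}$.

**Definition 4.1.** The *influence* of example $i$ is
$$\epsilon_i(D)=\sup_z\big|\mathbb E f(A(D),z)-\mathbb E f(A(D^{\setminus i}),z)\big|.$$
We set
$$\epsilon_{\max}=\sup_D\max_i\epsilon_i(D),\qquad \epsilon_{\rm rms}=\sup_D\Big(\frac1n\sum_{i=1}^n\epsilon_i(D)^2\Big)^{1/2}.$$

In every data set, at most $n\epsilon_{\rm rms}^2/\delta^2$ examples have influence above $\delta$.

Eisenach et al. bound the replacement version $\epsilon_{stab}$ of $\epsilon_{\max}$. A replacement is a pair of deletions from a common data set, so $\epsilon_{stab}$ at sample size $n-1$ is at most $2\epsilon_{\max}$. It is well known that an average over examples suffices for generalization.

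**Theorem 4.2.** Let $S$ consist of $n-1$ independent examples from one distribution. The empirical and population risks satisfy
$$\big|\mathbb E[\mathcal R_S(A(S))-\mathcal R(A(S))]\big|\le2\epsilon_{\rm rms}.$$

*Proof.* Let $D$ consist of $n$ independent examples. By symmetry, the two expected risks are $\mathbb Ef(A(D^{\setminus2}),z_1)$ and $\mathbb Ef(A(D^{\setminus1}),z_1)$. They differ by at most $\mathbb E[\epsilon_1+\epsilon_2]=\frac2n\mathbb E\sum_i\epsilon_i$. □

The next two theorems hold for any loss with values in $[0,1]$ and any convex body $\mathcal W\subset\mathbb R^d$ contained in a ball of radius $R$.

**Theorem 4.3.** For $b$-bit SGD with arbitrary step sizes and every $T$,
$$\epsilon_{\rm rms}\le\frac{7\sqrt{bdT}}{n}.$$
The bound remains true if $\epsilon_i$ is replaced by the total variation distance between the laws of $A(D)$ and $A(D^{\setminus i})$.

*Proof.* See Appendix A.2. Within one epoch, deleting example $i$ is the same as conditioning on its not being drawn. The total effect of these $n$ conditionings is bounded by the entropy of the rounded iterate. A chain rule then adds up the epochs. □

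**Theorem 4.4.** Consider exact SGD. Suppose each $f(\cdot,z)$ is $K$-Lipschitz, with $KR\ge1$.

(i) For arbitrary step sizes,
$$\epsilon_{\rm rms}\le\sqrt{\frac{(e^{T/(n-1)}-1)\,d\log(3KRn)}{n}}+\frac2n .$$

(ii) Suppose also that each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz and that $\alpha_t\le c/t$. Put $a=\beta c>0$ and $B=d\,[a+\log(3KR(n+T))]$. Then
$$\epsilon_{\rm rms}\le\Big(18+\frac{2K^2}{\beta}\Big)\frac{(TB)^{a/(2a+1)}}{n}.$$

*Proof.* See Appendix A.3. We compare the exact run with a run that is rounded finely enough to leave the final loss almost unchanged. □

For example, fix a smooth loss and take $a=1$ and $T=n$. The bound of Hardt et al. and the covering bound both give a generalization gap of order $n^{-1/2}$, up to logarithms. Theorems 4.2 and 4.4 give $O(n^{-2/3}\log^{1/3}n)$.

### 4.1 FULLY CONNECTED NETWORKS WITH FOURIER ACTIVATIONS

To apply these results we need the regularity of the network loss. The smoothness estimate of Eisenach et al. contains a power of $k$ whose exponent is exponential in $Q$. A linear exponent suffices.

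**Theorem 4.5.** The loss of Section 3 is $K$-Lipschitz for some $K=\Theta(k^{2Q-1})$. For smooth activations, its gradient is $\beta$-Lipschitz for some $\beta=\Theta(k^{4Q-1})$.

*Proof.* See Appendix A.1, which argues by induction over the layers. □

We can now state the main theorem.

**Theorem 4.6.** Train the network of Section 3 by SGD from any data-independent initialization. Then $\epsilon_{\max}\le T/n$, and the following bounds hold.

(a) For exact runs with arbitrary step sizes and $T\le n$,
$$\epsilon_{\rm rms}=O\Big(\frac{\sqrt{Tk\log n}}{n}\Big).$$

(b) For $b$-bit runs with arbitrary step sizes and every $T$,
$$\epsilon_{\rm rms}=O\Big(\frac{\sqrt{Tkb}}{n}\Big).$$
In particular, if $b=O(\log n)$ and $T=o(n^{13/7}/\log n)$, then $\epsilon_{\rm rms}\to0$.

(c) For exact runs with smooth activations, $\alpha_t\le c/t$, $a=\beta c$ and every $T$,
$$\epsilon_{\rm rms}=O\bigg(\frac{\big[Tk\,(a+\log(nT))\big]^{a/(2a+1)}}{n}\bigg).$$

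*Proof.* The runs on $D$ and $D^{\setminus i}$ can be coupled to agree unless index $i$ is drawn, which has probability at most $T/n$. Parts (a)–(c) follow from Theorems 4.3–4.5, using $d=\Theta(k)$, $\log(3KR)=O(\log n)$ and $K^2/\beta=O(1)$. □

Part (a) needs no hypothesis beyond those of Eisenach et al., and it covers the whole range in which their bound is nontrivial. At their choice $T=\sqrt n$, it improves the resulting generalization bound from $n^{-1/2}$ to $O(n^{-19/28}\sqrt{\log n})$.

Part (b) implies that after $E$ epochs only $O(Ebn^{1/7}/\delta^2)$ of the $n$ examples have influence above $\delta$.

If $a$ is fixed, the bound in (c) vanishes for $T=o(n^{13/7+1/a}/\log n)$. If instead $c$ is fixed and $Q=1$, it vanishes for $T=o(n^{10/7})$.

## 5 SHARPNESS RESULTS

The three theorems in this section are proved in Appendix B. The first shows that the theorem of Eisenach et al. cannot be improved for the worst example, except by a constant factor.

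**Theorem 5.1.** Fix $c>0$ and an architecture with $Q\ge3$. For all large $n$ and every $T$, there are an initialization and nonincreasing step sizes $\alpha_t\le c/t$ for which exact SGD has both $\epsilon_{stab}$ and $\epsilon_{\max}$ of order $\min\{1,T/n\}$.

The second shows that Theorem 4.6(a) and (b) are sharp up to logarithms on the networks themselves.

**Theorem 5.2.** Fix $c>0$ and an architecture with $Q\ge6$, $p\ge2$ and at least three classes. Let $n$ be large and even, and let $k\le T\le n^2/k$. There are an initialization, a constant step size $\alpha\le c/T$ and a data set $D$ such that
$$\epsilon_i(D)=\Omega\Big(\frac{\sqrt{Tk}}{n\log^3n}\Big)\quad\text{for every }i.$$
This holds for the exact run, and also for a $b$-bit run with $b=O(\log n)$.

The third shows that the exponent in Theorem 4.4(ii) is optimal, already in dimension one.

**Theorem 5.3.** There is a loss with $d=K=\beta=1$ with the following property. Fix $a>0$. For all large $T$ and large even $n$, there are nonincreasing step sizes $\alpha_t\le a/t$ and a data set $D$ such that exact SGD from $w_0=0$ has
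$$\epsilon_i(D)=\Omega\big(\min\{1,\ T^{a/(2a+1)}/n\}\big)\quad\text{for every }i.$$
The implied constant depends only on $a$.

## 6 DISCUSSION AND CONCLUSIONS

SGD on networks with Fourier activations has two stability horizons. A single example can have constant influence after one epoch. At logarithmic precision, a typical example has vanishing influence for nearly $n^{6/7}$ epochs, whatever the data set. Theorems 5.1 and 5.2 show that both rates are sharp up to logarithms.

The results have limits. The proofs use sampling with replacement. In exact arithmetic with $Q\ge2$ and fixed $c$, the value of $a$ is too large for Theorem 4.6(c) to help, and Theorem 4.4(i) reaches only order $\log n$ epochs. We do not know whether these networks can exploit unlimited precision to become unstable soon afterwards. Finally, when $T>n$ and $a$ is large, covering numbers bound the generalization gap better than Theorem 4.2 does. In that range the new conclusion is stability itself.

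## A STABILITY BOUNDS

### A.1 LIPSCHITZ AND SMOOTHNESS CONSTANTS

Let $u_l$ and $h_l$ denote any preactivation and any output in hidden layer $l$. Let $g_y$ be the logit of class $y$ divided by $F$. The *inner interval* is $\{|u|<L-\tau-\nu\}$, with $\nu=0$ for unsmoothed activations. On it, every variant equals $\langle\theta,\Phi(u)\rangle$.

**Lemma A.1.** As functions of $w\in\mathcal W$, the quantities $u_l$, $h_l$ and $g_y$ are Lipschitz with constants $O(k^{2l-2})$, $O(k^{2l})$ and $O(k^{2Q-1})$. Moreover $\|\nabla^2g_y\|=O(k^{4Q-2})$ if the activations are smooth, or if all preactivations lie in the inner interval.

*Proof.* The activation is linear in $\theta$, and the vector multiplying $\theta$ has bounded, $O(k)$-Lipschitz entries. Hence
$$|\sigma|=O(k),\qquad |\sigma_u|=O(k^2),\qquad \|\nabla_\theta\sigma\|=O(k^{1/2}).$$
In the twice differentiable cases, also $|\sigma_{uu}|=O(k^3)$ and $\|\nabla_\theta\sigma_u\|=O(k^{3/2})$.

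Let primes denote derivatives along a unit-speed segment in $\mathcal W$. At corners, read bounds on first derivatives as Lipschitz bounds. We have $u_1'=O(1)$ and $u_1''=0$. Taking maxima over the nodes of each layer,
$$|h_l'|=O(k^2|u_l'|+k^{1/2}),\qquad |h_l''|=O(k^3|u_l'|^2+k^2|u_l''|+k^{3/2}|u_l'|),$$
$$|u_{l+1}'|=O(|h_l'|+k),\qquad |u_{l+1}''|=O(|h_l''|+|h_l'|).$$
By induction, $h_l'$ and $u_{l+1}'$ are $O(k^{2l})$, while $h_l''$ and $u_{l+1}''$ are $O(k^{4l-1})$. The logits are the $u_{Q+1}$, and $F=\Theta(k)$. □

*Proof of Theorem 4.5.* For label $y$ the loss is $f=F^{-1}\log\sum_{y'}e^{Fg_{y'}}-g_y$. Therefore $|f'|\le2\max|g'|$ and $|f''|\le2\max|g''|+F\max|g'|^2$. Apply Lemma A.1. □

### A.2 RUNS WITH BOUNDED MEMORY

**Lemma A.2.** Split $t$ independent uniform draws from $\{1,\dots,n\}$ into $J=\lceil t/n\rceil$ consecutive blocks of length at most $n$. Let $Y_0$ be independent of the draws. Suppose $Y_j$ is computed from $Y_{j-1}$, block $j$ and fresh randomness, and lies in a fixed set of at most $e^{B_j}$ points.

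Let $P$ be the law of $Y_J$, and let $P^i$ be its law when the draws exclude $i$. With $\bar B=\frac1J\sum_jB_j$,
$$\Big(\frac1n\sum_i\mathrm{TV}(P,P^i)^2\Big)^{1/2}\le\frac{8\sqrt{t\bar B}}{n}.$$

*Proof.* By convexity we may fix $Y_0$. A block misses a given index with probability $q\ge(1-1/n)^n\ge1/4$.

If $t\le n$, there is one block and $1-q\le t/n$. Lemma C.1 gives $\sum_i\mathrm{TV}(P,P^i)^2\le4t\bar B/n$.

If $t>n$, let $P_j$ and $P_j^i$ be the transition kernels of block $j$ under the two sampling laws. Lemma C.2 gives
$$\sum_i\mathrm{TV}(P,P^i)^2\le4\sum_{j=1}^J\mathbb E\sum_i\mathrm H^2\big(P_j(Y_{j-1},\cdot),P^i_j(Y_{j-1},\cdot)\big).$$
The expectation is taken under the run with no deletion. It is the same for every $i$, which allowed us to move the sum over $i$ inside. By Lemma C.1, the inner sum is at most $8B_j$ for each value of $Y_{j-1}$. The total is at most $32J\bar B\le64t\bar B/n$. □

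*Proof of Theorem 4.3.* Fix $D$ and apply Lemma A.2 to the rounded iterates, with $B_j=bd\log2$. Since $f\in[0,1]$, we have $\epsilon_i\le\mathrm{TV}(P,P^i)$. Finally, $8\sqrt{\log2}<7$. □

The form of the update played no role. Rounding at every step, dropout and convolution layers are therefore covered as well.

### A.3 EXACT RUNS

We use the volumetric fact that $\mathcal W$ contains a $\delta$-net of at most $(1+2R/\delta)^d$ points.

*Proof of Theorem 4.4(i).* Round the output to a $1/(Kn)$-net with at most $(3KRn)^d$ points. Each loss changes by at most $1/n$. Apply the total variation bound of Lemma C.1 to all $T$ draws at once, with $1/q=(1+\frac1{n-1})^T\le e^{T/(n-1)}$. □

**Lemma A.3.** Under the hypotheses of Theorem 4.4(ii), every integer $1\le s\le T$ satisfies
$$n\,\epsilon_{\rm rms}\le\min\Big\{s,\ 2+8\sqrt{s\,[B+da\log(T/s)]}\Big\}+\frac{2K^2}{\beta}\Big(\frac Ts\Big)^a.$$

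*Proof.* Step $t$ is a $(1+\alpha_t\beta)$-Lipschitz map. So for fixed indices, the map from time $r\ge1$ to time $T$ is $(T/r)^a$-Lipschitz.

*After time $s$.* Fix $z$. Let $V(w)$ and $V^i(w)$ be the expected final losses at $z$ for runs on $D$ and $D^{\setminus i}$ started from $w$ at time $s$. Couple the runs to use the same index, except that the second redraws from the remaining indices when the first draws $i$. Their expected distance satisfies
$$\Delta_t\le(1+\alpha_t\beta)\Delta_{t-1}+2\alpha_tK/n,\qquad\Delta_s=0.$$
Thus $\Delta_t+2K/(\beta n)$ grows by a factor of at most $1+\alpha_t\beta$ at step $t$, and
$$|V-V^i|\le e_s:=\frac{2K^2}{\beta n}(T/s)^a.$$
Since $0\le V\le1$, the influence $\epsilon_i$ is at most $e_s$ plus the total variation distance at time $s$. That distance is at most $s/n$, which gives the first term of the minimum.

*Before time $s$.* Put $J=\lceil s/n\rceil$ and $t_j=\min\{jn,s\}$. Consider the run that is rounded at each time $t_j$ to a $\delta_j$-net, where
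$$\delta_j=\frac{(t_j/T)^a}{KnJ}.$$
Introducing the roundings one at a time shows that, for every index sequence, they change the final loss by at most $K\sum_j\delta_j(T/t_j)^a=1/n$. Hence
$$\epsilon_i\le2/n+\mathrm{TV}(P,P^i)+e_s,$$
where $P$ and $P^i$ are the laws of the rounded runs at time $s$.

Since $nJ\le n+T$, we may take $B_j=d\log(3KR(n+T))+da\log(T/t_j)$. Also
$$\sum_j\log(s/t_j)\le\log(J^J/J!)\le J.$$
Therefore $\bar B\le B+da\log(T/s)$. Lemma A.2 and Minkowski's inequality finish the proof. □

*Proof of Theorem 4.4(ii).* Put $x=(TB)^{a/(2a+1)}\ge1$. We may assume $x\le n$, since $\epsilon_{\rm rms}\le1$. Let $s_*=Tx^{-1/a}$, so that $s_*B=x^2$, and take $s=\lceil s_*\rceil\le T$. Then
$$(T/s)^a\le x,\qquad da\log(T/s)\le d\log n\le B.$$
If $s=1$, the minimum in Lemma A.3 is at most $1$. Otherwise $s\le2s_*$, and the minimum is at most $2+16x\le18x$. □

## B LOWER BOUNDS

Define the activations
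$$\sigma_{\sin}(u)=\frac M2\sum_{l=1}^k\sin(l\pi u/L),\qquad \sigma_{\cos}(u)=\frac M2\sum_{l=1}^k\cos(l\pi u/L)$$
on the inner interval. At zero, the first has value $0$ and slope $\Theta(k^2)$, and the second has value $\Theta(k)$ and slope $0$.

The *chain* consists of the first node of each hidden layer, with consecutive nodes joined by weight $N/2$. Parameters not mentioned are initialized to zero. Both network initializations below are at a constant distance from the boundary of $\mathcal W$, so the projection is inactive near them.

### B.1 THE WORST EXAMPLE

*Proof of Theorem 5.1.* Put $\Gamma=k^{2Q-1}$. Give the last chain node activation $\sigma_{\sin}+\sigma_{\cos}$, and give the other chain nodes $\sigma_{\sin}$. Join the last node to logit $1$ with weight $N/2$. Let $D$ contain $n-1$ copies of $(0,1)$ and one copy of $(0,2)$.

At $w_0$ all preactivations vanish, $g_1=\Theta(1)$, and the other logits are zero. The derivative of $\varphi=g_1-g_2$ in the bias of the first chain node is $\Theta(\Gamma)$. By Lemma A.1, for a small constant $\eta$ the following hold on the ball of radius $\eta/\Gamma$ around $w_0$:

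- All preactivations are $O(1/k)$.
- The value $g_1$ exceeds every other $g_y$ by a positive constant.
- Any two points satisfy $\langle\nabla\varphi(w),\nabla\varphi(w')\rangle=\Omega(\Gamma^2)$.

On this ball the loss for label $1$ and its gradient are therefore $e^{-\Omega(k)}$. The loss for label $2$ is that loss plus $\varphi$.

Use step size $\alpha=\eta/(2K\Gamma)=\Theta(\Gamma^{-2})$. Up to $n$ steps with label $1$ move the iterate by $e^{-\Omega(k)}$ in total. One step with label $2$ moves it by at most half the radius, and lowers $\varphi$ by at least a constant $2\gamma$, where we may take $0<\gamma\le1$.

Take $T'=\min\{T,\lfloor\gamma n/2\rfloor\}$ such steps, and steps of size zero afterwards. This schedule is admissible because $\Gamma^2\ge k^{10}$ and $n\le k^7$.

Couple the runs with and without the odd example. They agree if it is not drawn. With probability at least $T'/(2n)$ it is drawn exactly once, and then the final loss at $(0,2)$ is lower by at least $\gamma$. It is drawn more than once with probability at most $(T'/n)^2/2$. Its influence is therefore at least
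$$\frac{\gamma T'}{2n}-\frac12\Big(\frac{T'}n\Big)^2\ge\frac{\gamma T'}{4n}.$$
Replacing it by $(0,1)$ has the same effect as deleting it. The matching upper bound is the coupling in the proof of Theorem 4.6. □

### B.2 EVERY EXAMPLE

We use the inequality of Freedman (1975). Suppose a real martingale starts at zero, has increments bounded by $r$, and has total conditional variance at most $v^2$. Then its absolute value ever exceeds $x$ with probability at most $2\exp(-x^2/(2v^2+2rx))$.

*Proof of Theorem 5.2.* Put $\Gamma=k^{2Q-3}\ge k^9$, $\delta=1/\log n$ and $\eta=\delta^3$.

*Construction.* Join the first input coordinate to the first chain node with weight $N/2$. Write $w=(\theta,\omega)$, where $\theta$ is the coefficient vector of this node and is initially zero. Give the other chain nodes activation $\sigma_{\sin}$. Join the last one to logits $1$ and $2$ with weights $N/2$ and $-N/2$. Give the second node of layer $Q$ activation $\sigma_{\cos}$, and join it to logit $3$ with weight $N/2$.

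Choose inputs $x_1,\dots,x_{k'}$ at which the first chain node has preactivation $2Lj/(2k+1)$. Here $k'\le k$ is of order $k$, and is small enough that these values lie well inside the inner interval. The corresponding Fourier vectors satisfy
$$\|\Phi_j\|^2=k+1,\qquad\langle\Phi_j,\Phi_l\rangle=1+\sum_{r=1}^k\cos\frac{2\pi r(j-l)}{2k+1}=\frac12\quad(j\ne l).$$
Their Gram matrix therefore has least eigenvalue at least $k$.

For each $j$, let $D$ contain equally many copies of $x_j$ with label $1$ and with label $2$, namely $\Theta(n/k)$ of each. Encode these two labels as $y=+1$ and $y=-1$. Then
$$f(w,(x_j,y))=\psi_j(w)-y\varphi_j(w),$$
where $\varphi_j=(g_1-g_2)/2$ at input $x_j$, and $\psi_j$ is the mean of the two losses.

*Local gradients.* Let $\mathcal N$ be the convex set on which $\|w-w_0\|\le\delta/\Gamma$ and $|\langle\Phi_j,\theta\rangle|\le\delta/\Gamma$ for all $j$. We claim that on $\mathcal N$
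$$\nabla_\theta\varphi_j=\Gamma_0(1+O(\delta))\Phi_j+O(k^2),\qquad\|\nabla_\omega\varphi_j\|=O(\Gamma),\qquad\|\nabla\psi_j\|=O(k^2),\tag{1}$$
where $\Gamma_0=(N/2)^Q\sigma_{\sin}'(0)^{Q-1}/F=\Theta(\Gamma)$ and vector errors are in Euclidean norm.

At input $x_j$, the Fourier vector of the first chain node is within $O(k^{3/2}\delta/\Gamma)$ of $\Phi_j$, so its output is $O(\delta/\Gamma)$. The other first-layer nodes have outputs $O(\sqrt k\,\delta/\Gamma)$ and outgoing weights $O(\delta/\Gamma)$. All first-layer slopes are $O(k^{3/2}/\Gamma)$. In particular, the second-layer preactivations are $O(\delta/\Gamma)$.

Regard those preactivations as the first biases of a network with $Q-1$ hidden layers. By Lemma A.1, its preactivations are $O(1/k)$, and its scaled logits have gradients $O(\Gamma)$ and Hessians $O(\Gamma^2)$. These gradients are thus within $O(\delta\Gamma)$ of their initial values. The chain rule gives the first two estimates of (1).

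The scaled logits move by $O(\delta)$, so $g_3$ exceeds the others by a positive constant. Hence $\nabla\psi_j$ is within $e^{-\Omega(k)}$ of the gradient of $g_3-(g_1+g_2)/2$. That gradient has three parts:

- The output-layer parameters contribute $O(1)$.
- Every node of layer $Q$ except the second enters with weight $O(1/\Gamma)$, and contributes $O(k^{2Q}/(F\Gamma))=O(k^2)$.
- The second node has incoming weights $O(1/\Gamma)$, so its preactivation has gradient $O(k+k^{2Q-2}/\Gamma)=O(k)$. It contributes $O(k^3/F)=O(k^2)$.

This proves (1).

*Sampling.* Fix an example $i$, of type $(x_j,y_0)$. Let $\mathbb P_\mu$ draw this type with probability $\mu$, and the other types in proportion to their counts. Deleting the example lowers $\mu$ by $\Theta(1/n)$. All estimates below are uniform between the two values of $\mu$. Each input has probability $\Theta(1/k)$. Its two labels are equally likely, except at $x_j$, where their probabilities differ by $O(1/n)$.

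Write $(l_t,y_t)$ for the type drawn at step $t$. Suppose the vectors $V_t(l)$ depend only on earlier draws and satisfy $\|V_t(l)\|\le v_l$. Put $v^2=(T/k)\sum_lv_l^2$. Then
$$\sum_ty_tV_t(l_t)=\text{a martingale of total conditional variance }O(v^2)+\text{a drift of size }O(v).\tag{2}$$
Indeed, the drift is $O(Tv_j/n)$, and $T/n\le\sqrt{T/k}$.

*The run stays in $\mathcal N$.* Take $\alpha=\eta/(\Gamma_0^2\sqrt{kT})$. Since $\sqrt{T/k}\le n/k\le k^6$, we have $\alpha T=O(k^6/\Gamma^2)$, which is less than $c$ for large $n$. Stop the run when it first leaves $\mathcal N$.

The $O(k^2)$ terms in (1) move $w$ by $O(1/(k\Gamma))$ in total. They change each $\langle\Phi_r,\theta\rangle$ by $O(1/(\sqrt k\,\Gamma))=o(\eta/\Gamma)$. Rounding toward zero at a sufficiently large multiple of $\log n$ bits adds errors of no larger order. The remaining terms have the form (2).

For $\omega$ we have $v=O(\eta/(\sqrt k\,\Gamma))$. By Doob's inequality, $\|\omega-\omega_0\|$ ever exceeds $\delta/(4\Gamma)$ with probability $O(1/k)$.

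For $\langle\Phi_r,\theta\rangle$ we have $v_r=O(\alpha\Gamma k)$ and $v_l=O(\alpha\Gamma)$ for $l\neq r$. Since $T\ge k$, both $v$ and the increments are $O(\eta/\Gamma)$. By Freedman's inequality, $|\langle\Phi_r,\theta\rangle|$ ever exceeds $\delta/(4\Gamma)$ with probability $e^{-\Omega(\log^2n)}$.

Outside these events, the Gram bound shows that the projection of $\theta$ onto the span of the $\Phi_r$ has norm at most $\delta/(4\Gamma)$. The orthogonal component is $O(1/(k\Gamma))$. So the run leaves $\mathcal N$ with probability $O(1/k)$.

*The response to deletion.* Put
$$Z=\sum_ty_t\mathbf 1\{l_t=j\},\qquad\lambda=\alpha\Gamma_0^2(k+1)=\Theta(\eta\sqrt{k/T}).$$
Up to the stopping time and the small errors above, $\Gamma_0\langle\Phi_j,\theta\rangle-\lambda Z$ has the form (2) with $v_j=O(\delta\lambda)$ and $v_l=O(\lambda/k)$ for $l\ne j$. Its $L^2$ norm is therefore $o(\eta)$.

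Integrating (1) from $w_0$, where $\varphi_j=0$, gives on $\mathcal N$
$$\varphi_j=\Gamma_0(1+O(\delta))\langle\Phi_j,\theta\rangle+O\big(k^2/\Gamma+\Gamma\|\omega-\omega_0\|\big).$$
We also have $|\varphi_j|\le1/2$ on all of $\mathcal W$, and $\|\lambda Z\|_{L^4}=O(\eta)$ because $k\le T\le n^2/k$. So the exit event contributes $o(\eta)$ in $L^2$, and
$$\|\varphi_j(w_T)-\lambda Z\|_{L^2(\mathbb P_\mu)}=o(\eta).$$

Let $X$ count the draws of $(x_j,y_0)$. Different multinomial counts are negatively correlated, so $\operatorname{Cov}(y_0Z,X)\ge\operatorname{Var}X=T\mu(1-\mu)$. Differentiating the product law and applying Cauchy–Schwarz gives
$$y_0\frac{d}{d\mu}\mathbb E_\mu\varphi_j(w_T)=\frac{\operatorname{Cov}(y_0\varphi_j(w_T),X)}{\mu(1-\mu)}\ge\lambda T-o(\eta)\sqrt{kT}=\Omega(\eta\sqrt{kT}).$$
Integrate over the interval of length $\Theta(1/n)$. Since $2\varphi_j$ is the difference of two test losses, $\epsilon_i=\Omega(\eta\sqrt{kT}/n)$. □

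### B.3 THE EXPONENT FOR SMOOTH LOSSES

*Proof of Theorem 5.3.* Take $\mathcal W=[-\frac12,\frac12]$, $z\in\{\pm\frac12\}$ and $f(w,z)=1-(w+z)^2/2$. Let $D$ contain equally many examples of each sign. For an integer $1\le s\le T$, put $\alpha_t=a/\max\{t,s\}$.

Without projection, the iterates satisfy $u_t=u_{t-1}+\alpha_t(u_{t-1}+z_{i_t})$. Once $|u_t|\ge\frac12$, they never move back toward zero. Hence $w_T=\Pi(u_T)$, where
$$u_T=\sum_t\lambda_tz_{i_t},\qquad\lambda_t=\alpha_t\prod_{r>t}(1+\alpha_r).$$
Let $G=\sum_t\lambda_t=\prod_t(1+\alpha_t)-1$. We have $\sum_t\alpha_t=a\log(T/s)+O(1)$, $\sum_t\alpha_t^2=O(1)$ and $G\ge a$. It follows that
$$G=\Theta((T/s)^a),\qquad\sum_t\lambda_t^2\le aG(G+1)/s.$$
Choose $s=\lceil C\max\{T^{2a/(2a+1)},Tn^{-1/a}\}\rceil$ with $C=C(a)$ large. For large $n$ and $T$, this gives $s\le T$ and
$$\sum_t\lambda_t^2\le\frac1{16},\qquad G\le\frac{n-1}4,\qquad G=\Omega\big(\min\{T^{a/(2a+1)},n\}\big).$$

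Deleting any example changes the mean of the sampled signs from $0$ to $\pm1/(n-1)$. Let the mean be any $\mu$ between these values, and let $u^{(t)}$ be the sum $u_T$ without its $t$-th term. Then
$$\mathbb E(u^{(t)})^2\le\tfrac14\Big(\mu^2G^2+\sum_r\lambda_r^2\Big)\le\tfrac1{32},$$
so $|u^{(t)}|\le\frac14$ with probability at least $\frac12$. Since $\Pi$ is nondecreasing and $\lambda_t\le\frac14$,
$$\frac{d}{d\mu}\mathbb Ew_T=\frac12\sum_t\mathbb E\big[\Pi(u^{(t)}+\lambda_t/2)-\Pi(u^{(t)}-\lambda_t/2)\big]\ge\frac G4 .$$
Finally $w=f(w,-\frac12)-f(w,\frac12)$, so $\epsilon_i\ge G/(8(n-1))$. □

## C RESULTS FOR PROBABILITY MEASURES

For laws on a finite set, write $\mathrm H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. We use the standard inequalities $\mathrm H^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$.

We also use the negative association of multinomial counts $N_1,\dots,N_n$ (Joag-Dev & Proschan, 1983). It gives $\mathbb E\prod_i\phi_i(N_i)\le\prod_i\mathbb E\phi_i(N_i)$ for nonnegative functions $\phi_i$ that are all nondecreasing or all nonincreasing.

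**Lemma C.1.** Let $Y$ be a function of $t\ge1$ independent uniform draws from $\{1,\dots,n\}$ and of independent randomness. Suppose $Y$ takes at most $e^B$ values. Let $P$ be its law, let $P^i$ be its law when the draws exclude $i$, and put $q=(1-1/n)^t$. Then
$$\sum_i\mathrm H^2(P,P^i)\le\frac{2B}q,\qquad\sum_i\mathrm{TV}(P,P^i)^2\le\frac{1-q}q\,B.$$

*Proof.* Let $X_i$ indicate that $i$ is not drawn. Then $\mathbb P(X_i=1)=q$, and $P^i$ is the law of $Y$ given $X_i=1$.

Fix $y$ with $P(y)>0$, and let
$$\phi_i(x)=\frac{\mathbb P(X_i=x\mid Y=y)}{\mathbb P(X_i=x)}.$$
Each $\phi_i(X_i)$ has mean one. Since $X_i$ is binary, $\phi_i(X_i)$ is a monotone function of $N_i$. Split the indices into two groups according to the direction of monotonicity. Cauchy–Schwarz and negative association give $\mathbb E\prod_i\sqrt{\phi_i(X_i)}\le1$.

Restricting this expectation to $\{Y=y\}$ and applying Jensen's inequality gives
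$$\frac12\sum_i\mathbb E[\log\phi_i(X_i)\mid Y=y]\le\log\frac1{P(y)}.$$
Averaging over $y$ bounds the sum of the mutual informations:
$$\sum_iI(X_i;Y)\le2B.$$

Let $\tilde P^i$ be the law of $Y$ given $X_i=0$, so that $P=qP^i+(1-q)\tilde P^i$. Then
$$I(X_i;Y)=q\,\mathrm{KL}(P^i\|P)+(1-q)\,\mathrm{KL}(\tilde P^i\|P).$$
This is at least $q\,\mathrm H^2(P,P^i)$, which proves the first claim. Moreover $\mathrm{TV}(\tilde P^i,P)=\frac q{1-q}\mathrm{TV}(P^i,P)$, so it is also at least $\frac{2q}{1-q}\mathrm{TV}(P,P^i)^2$. This proves the second. □

**Lemma C.2.** Two Markov chains on finite sets start at the same point and have kernels $P_j$ and $P_j'$ for $1\le j\le J$. Let $P$ and $P'$ be the laws of their final states. Then
$$\mathrm{TV}(P,P')^2\le4\,\mathbb E\sum_j\mathrm H^2\big(P_j(Y_{j-1},\cdot),P_j'(Y_{j-1},\cdot)\big),$$
where $(Y_j)$ is the first chain.

*Proof.* Denote the $j$-th summand by $H_j^2$. Put
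$$r_j=\sqrt{\frac{P_j'(Y_{j-1},Y_j)}{P_j(Y_{j-1},Y_j)}},\qquad Z_j=r_1\cdots r_j,\qquad Z_0=1.$$
Given the past, $1-r_j$ has mean $H_j^2/2$ and second moment at most $H_j^2$. With $\zeta=\min\{Z_{j-1},1\}$,
$$(1-Z_j)_+^2\le(1-\zeta r_j)^2=(1-\zeta)^2+2\zeta(1-\zeta)(1-r_j)+\zeta^2(1-r_j)^2.$$
The conditional mean of the right side is at most $(1-Z_{j-1})_+^2+H_j^2$. Hence
$$\mathbb E(1-Z_J)_+^2\le\mathbb E\sum_jH_j^2.$$
The total variation distance between the two path laws is $\mathbb E(1-Z_J^2)_+\le2\,\mathbb E(1-Z_J)_+$, and it dominates $\mathrm{TV}(P,P')$. Cauchy–Schwarz completes the proof. □
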